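# On the limits of tableau relaxations for cardinality-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how strong a compact relaxation of a cardinality-constrained simplex tableau can be. Kim, Tawarmalani, and Richard convexify the disjunction given by $K+1$ positive basic variables, where $K$ is the cardinality bound. We keep the rows of all $m$ positive variables and measure a relaxation by the worst factor it loses over nonnegative reduced costs. We construct nonnegative tableaux with $n$ columns on which every linear or semidefinite relaxation of size less than $(m+n)^{K^\delta}$, for a constant $\delta>0$, loses a factor $\Omega(\log K)$. This order is tight: on every nonnegative tableau, a linear relaxation of polynomial size loses only $O(\log K)$, which improves the known factor $K+1$. For tableaux with entries of both signs, any fixed polynomial bound on the size forces a worst-case loss exponential in $K$. The lower bounds are unconditional. They concern relaxations that do not depend on the costs, and they use tableaux in which $n$ is exponential in a power of $K$.

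**Keywords** Cardinality constraints · Disjunctive sets · Tableau cuts · Extended formulations · Semidefinite relaxations

**Mathematics Subject Classification** 90C11 · 90C22 · 90C26 · 68Q17

## 1 Introduction

A *cardinality-constrained linear program* (CCLP) is a linear program in which at most $K$ variables of a designated group may be nonzero. Such restrictions arise, for instance, in portfolio selection [5]. They can be modeled with binary variables or handled by branching and cutting in the original space [5,7].

Kim, Tawarmalani, and Richard [14] take the second approach. From a simplex tableau whose basic solution violates the cardinality constraint, they select $K+1$ positive basic variables and require one of them to be nonpositive. They describe all facets of the closed convex hull of this disjunction and generate them with a combinatorial algorithm.

A basic solution may, however, have many more than $K+1$ positive designated variables. Every choice of $K+1$ rows then gives a different hull, and even the intersection of all these hulls can be weak. In this paper, we ask how much can be gained by treating the rows jointly. We allow arbitrary cuts, auxiliary variables, and semidefinite constraints, and we limit only the size of the resulting relaxation.

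The set obtained from all rows also appears in chance-constrained programming, where the intersection of the hulls of [14] corresponds to the quantile closure of Xie and Ahmed [19]. When the tableau is nonnegative, optimizing over this set is the NP-hard covering linear program with $K$ violations [16]. Relaxations and approximation algorithms with factor $K+1$ are given in [1,18], and we know of no earlier guarantee sublinear in $K$. Bicriteria algorithms, and a conditional inapproximability result for a broader class of chance constraints, are given in [20]. Unconditional bounds on the size of formulations are known for several combinatorial problems [9,15], but we are not aware of one for approximating this set. We show that the best factor attainable in polynomial size on nonnegative tableaux has order $\log K$.

Section 2 summarizes the results, and Sect. 3 defines the model. In Sect. 4, we build the linear system on which both lower bounds rest. We turn it into a nonnegative tableau in Sect. 5 and into a tableau with mixed signs in Sect. 6. Section 7 gives the matching upper bound, and Sect. 8 concludes.

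## 2 Overview of results

We study the set $Q$ of points $t\ge0$ that violate at most $K$ of the $m$ inequalities $Ft\ge\mathbb 1$. Our main result is Theorem 1. For every large $K$, it gives a matrix $F\ge0$ with at most $2K$ rows such that approximating $Q$ within $\delta\ln K$, for all nonnegative costs at once, requires semidefinite size $(m+n)^{K^\delta}$.

The construction uses columns whose entries are cyclic shifts of $(1,\frac12,\dots,\frac1D)$. Using all $D$ shifts together is cheaper, by a factor of about $\ln D$, than using one. We tie the shifts to $D$ directions in a finite plane and place linear equations on each line. The saving is available only to solutions that satisfy the equations in many directions at once. Proposition 1 shows that essentially one direction can be served for each value used at a point, even when many values are mixed. Proposition 2 shows that low-degree sums of squares cannot detect this. Its proof follows Grigoriev [11] and Schoenebeck [17]. Constraints built from codes over large fields were used for a related purpose in [4]. A theorem of Lee, Raghavendra, and Steurer [15] then extends the bound to all semidefinite formulations.

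Theorem 2 uses the same system to show that, with negative entries, the loss at any fixed polynomial size can be $2^{\Omega(K)}$.

Finally, Theorem 3 gives a polynomial-size linear relaxation with factor at most $6(1+\ln K)$ for every nonnegative tableau. The inequalities it uses and the method of representing them compactly are of known types [3,6,8,12]. Our contribution there is the logarithmic guarantee.

## 3 The disjunctive relaxation with all positive rows

Consider an optimal tableau of the LP relaxation of a CCLP in minimization form. Let $t\in\mathbb R^n_+$ be the nonbasic variables, and let $v_1,\dots,v_m$ be the designated basic variables with positive values, where $m>K\ge1$. After scaling, their rows read $v=\mathbb 1-Ft$. We call $F$ the *tableau* and denote its rows by $f_l^{\mathsf T}$. At most $K$ of the $v_l$ may stay positive, so every feasible solution lies in

$$Q=\{t\in\mathbb R^n_+\mid f_l^{\mathsf T}t\ge1\text{ for at least }r\text{ indices }l\},\qquad r:=m-K.$$

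We assume $Q\neq\emptyset$. For $m=K+1$, this is the set studied in [14]. We write $[m]=\{1,\dots,m\}$ and $H_j=1+\frac12+\dots+\frac1j$.

The reduced costs of an optimal tableau are nonnegative. For $c\in\mathbb R^n_+$, let $\operatorname{opt}(c)=\min\{c^{\mathsf T}t\mid t\in Q\}$. A set $R\supseteq Q$ is a *$\rho$-relaxation* if

$$\inf\{c^{\mathsf T}t\mid t\in R\}\ge\operatorname{opt}(c)/\rho\qquad\text{for all }c\in\mathbb R^n_+.$$

A *semidefinite formulation of size $s$* expresses $R$ as an affine image of the intersection of an affine space with the cone $\mathbb S^s_+$ of positive semidefinite $s\times s$ matrices. A $\rho$-relaxation lies in $\mathbb R^n_+$ and so contains no line. Hence a linear extended formulation of it with $s$ inequalities is a special case. The coefficients of a formulation may depend on $F$ and $K$ in any way.

*Example 1* Let $F$ be the identity matrix and $c=\mathbb 1$, so that $\operatorname{opt}(c)=m-K$. For a set $L$ of $K+1$ rows, the hull of [14] is $\{t\ge0\mid\sum_{l\in L}t_l\ge1\}$. The point $\mathbb 1/(K+1)$ lies in all these hulls. Their intersection therefore loses a factor of at least $(K+1)(m-K)/m$, which tends to $K+1$ as $m$ grows. □

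## 4 An unsatisfiable system on the lines of a finite plane

Let $D$ be a sufficiently large power of two, and set

$$p=D^{10},\qquad \kappa=D^6/2.$$

Let $\mathbb F$ be the field with $p$ elements and $V=\mathbb F^2$. Choose $D$ slopes in $\mathbb F$ and index them by $\mathbb Z_D$. Let $E$ be the set of the $pD$ lines with these slopes, and let $\operatorname{dir}(e)\in\mathbb Z_D$ be the *direction* of $e\in E$. Each point lies on one line of each direction, and two lines share at most one point. The $p$ points $v$ of a line have distinct first coordinates $v_1$.

Let $W$ be an $\mathbb F$-vector space with one basis vector $w_{e,v}$ for each pair $v\in e\in E$. Let $\mathcal P_e\subseteq W^e$ consist of the vectors $(P(v_1))_{v\in e}$, where $P$ is a polynomial of degree less than $\kappa$ with coefficients in $W$. We say that $\tau\in W^e$ *satisfies* $e$ if

$$(\tau_v-w_{e,v})_{v\in e}\in\mathcal P_e. \tag{1}$$

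We first show that, up to few exceptions, a value at a point is useful in only one direction.

**Lemma 1** *Let $U\subseteq V$ and $\sigma\in W^U$. There is a map $\Delta:U\to\mathbb Z_D$ such that, whenever $\tau$ satisfies a line $e$, at most $\kappa$ points $v\in e\cap U$ have both $\tau_v=\sigma_v$ and $\Delta(v)\ne\operatorname{dir}(e)$.*

*Proof* For $e\in E$, let $C_e$ be the space of vectors $\lambda\in\mathbb F^U$ supported on $e\cap U$ with $\sum_{v\in e\cap U}\lambda_v(\sigma_v-w_{e,v})=0$. If $\lambda^e\in C_e$ and $\sum_e\lambda^e=0$, then

$$\sum_{e}\sum_{v\in e\cap U}\lambda^e_vw_{e,v}=\sum_{v\in U}\Big(\sum_e\lambda^e_v\Big)\sigma_v=0.$$

The $w_{e,v}$ are independent, so every $\lambda^e$ vanishes. Thus the sum of the spaces $C_e$ is direct.

Form a matrix whose $e$th block of rows is a basis of $C_e$. It has full row rank. Apply the Laplace expansion along these blocks to a nonzero maximal minor. A nonzero term gives disjoint column sets $Z_e\subseteq e\cap U$ such that block $e$ is nonsingular on $Z_e$. In particular, no nonzero vector of $C_e$ vanishes on $Z_e$. Set $\Delta(v)=\operatorname{dir}(e)$ for $v\in Z_e$, and define $\Delta$ arbitrarily elsewhere.

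Suppose that $\tau$ satisfies $e$ and agrees with $\sigma$ at $\kappa+1$ points outside $Z_e$. These points support a nonzero $\lambda$ with $\sum_v\lambda_vv_1^j=0$ for $j=0,\dots,\kappa-1$. By (1), $\lambda\in C_e$. But $\lambda$ vanishes on $Z_e$, a contradiction. □

**Corollary 1** *Every $\sigma\in W^V$ violates some line.*

*Proof* Otherwise, each line $e$ has at least $p-\kappa$ points with $\Delta(v)=\operatorname{dir}(e)$. A point has this property for only one line through it, so $pD(p-\kappa)\le p^2$. This is false. □

A point of $Q$ may combine many assignments and may concentrate them on a small part of the plane. We therefore need a version of Lemma 1 for lists.

**Proposition 1** *Let $A$ be a set of at most $p^2D$ items, each item $a$ having a location $v(a)\in V$ and a value $\sigma(a)\in W$. There is a map $\Delta:A\to\mathbb Z_D$ such that, whenever $\tau$ satisfies a line $e$, at most $2p/D$ points $v\in e$ carry an item $a$ with $\sigma(a)=\tau_v$ and $\Delta(a)\ne\operatorname{dir}(e)$.*

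*Proof* Call the points counted in the statement *exceptional*, and let $\theta=p/D$. Let $V^+$ be the set of points carrying more than $2D^3$ items, so that $|V^+|\le\theta^2/2$. Let $E^+$ be the set of lines with at least $\theta$ points in $V^+$. Any $\theta$ such lines would cover at least $\theta^2-\binom\theta2>\theta^2/2$ points of $V^+$. Hence $|E^+|<\theta$.

If $v\in V^+$ lies on a line of $E^+$, choose one such line and give its direction to all items at $v$. At the other points of $V^+$, assign directions arbitrarily. A line outside $E^+$ has fewer than $\theta$ points in $V^+$. On a line of $E^+$, an exceptional point of $V^+$ must lie on a second line of $E^+$. In both cases, fewer than $\theta$ exceptional points belong to $V^+$.

Split the remaining items into $2D^3$ classes, each with at most one item per point, and apply Lemma 1 to each class. This adds at most $2D^3\kappa=\theta$ exceptional points. □

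We next write the system in binary variables. Let $b=p^2D\log_2p$ be the dimension of $W$ over $\mathbb F_2$. Fix an $\mathbb F_2$-linear map $G:\mathbb F_2^{6b}\to W$ such that $\phi\circ G$ involves at least $b$ variables for every nonzero $\mathbb F_2$-linear functional $\phi$ on $W$. Such a map exists, because a random one fails with probability at most

$$2^b\,2^{-6b}\sum_{j<b}\binom{6b}{j}\le(34/64)^b<1.$$

Let $M=6bp^2$, and divide $z\in\mathbb F_2^M$ into consecutive blocks $z_v\in\mathbb F_2^{6b}$, $v\in V$. Let $g(z)$ be the number of lines violated by $(Gz_v)_{v\in V}$. By Corollary 1, $1\le g\le pD$.

Below, $\mathbb E$ denotes the uniform average over $\{0,1\}^M$. A *pseudo-density of degree $d$* is a function $\Psi:\{0,1\}^M\to\mathbb R$ with $\mathbb E\Psi=1$ and $\mathbb E[\Psi P^2]\ge0$ for all real polynomials $P$ of degree at most $d/2$.

**Proposition 2** *There is a pseudo-density $\Psi$ of degree $d=b\kappa^2/8$ with $\|\Psi\|_\infty\le2^M$ and $\mathbb E[\Psi g]=0$.*

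*Proof* Let $\Phi_e$ be the space of $\mathbb F_2$-linear functionals on $W^e$ that vanish on $\mathcal P_e$. Write $\phi^e\in\Phi_e$ as a tuple $(\phi^e_v)_{v\in e}$ of functionals on $W$. By interpolation, members of $\mathcal P_e$ take arbitrary values at any $\kappa$ points. A nonzero $\phi^e$ therefore has more than $\kappa$ nonzero components.

For $\phi=(\phi^e)\in\prod_e\Phi_e$, let $|\phi|$ be the number of lines with $\phi^e\ne0$. Define $\alpha(\phi)\in\mathbb F_2^M$ and $\beta(\phi)\in\mathbb F_2$, both linear in $\phi$, by

$$\alpha(\phi)^{\mathsf T}z+\beta(\phi)=\sum_e\sum_{v\in e}\phi^e_v(Gz_v-w_{e,v}).$$

If $|\phi|\le\kappa/2$, each line used by $\phi$ has at least $\kappa/2$ points with $\phi^e_v\ne0$ that lie on no other line used by $\phi$. By the choice of $G$, the Hamming weight of $\alpha(\phi)$ then satisfies

$$|\alpha(\phi)|\ge b\kappa|\phi|/2. \tag{2}$$

Let $\Lambda=\{\phi: |\phi|\le\kappa/4,\ |\alpha(\phi)|\le d\}$. Applying (2) to a sum of two members of $\Lambda$ gives two facts:

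1. $\alpha$ is injective on $\Lambda$.
2. If $\phi,\phi'\in\Lambda$ and $|\alpha(\phi+\phi')|\le d$, then $\phi+\phi'\in\Lambda$.

Define

$$\Psi(z)=\sum_{\phi\in\Lambda}(-1)^{\alpha(\phi)^{\mathsf T}z+\beta(\phi)}.$$

Fact 1 gives $\mathbb E\Psi=1$ and $\|\Psi\|_\infty\le2^M$.

The characters $\chi_a(z)=(-1)^{a^{\mathsf T}z}$ with $|a|\le d/2$ span the polynomials of degree at most $d/2$. By Fact 2, the relation $a+a'\in\alpha(\Lambda)$ is an equivalence on their indices. The moment $\mathbb E[\Psi\chi_a\chi_{a'}]$ vanishes when $a$ and $a'$ lie in different classes. Within a class, fix $a_0$ and write $a+a_0=\alpha(\phi_a)$ with $\phi_a\in\Lambda$. The moment then equals $(-1)^{\beta(\phi_a)}(-1)^{\beta(\phi_{a'})}$. The moment matrix is thus block diagonal with positive semidefinite blocks, so $\Psi$ is a pseudo-density of degree $d$.

Finally, $d=bpD^2/32\ge6bp$, so $\Lambda$ contains each $\Phi_e$. The indicator that $z$ satisfies $e$ is the average of $(-1)^{\alpha(\phi)^{\mathsf T}z+\beta(\phi)}$ over $\phi\in\Phi_e$. Its product with $\Psi$ therefore has mean one. Summing over the lines gives $\mathbb E[\Psi g]=0$. □

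For $x\in\{0,1\}^N$ and an $M$-element set $S\subseteq[N]$, let $x_S$ list the coordinates of $x$ in $S$ in increasing order of index. The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\langle X_i,U_j\rangle$ with $X_i,U_j\in\mathbb S^s_+$. We use the following result.

**Lemma 2** (Lee, Raghavendra, and Steurer [15, Theorem 3.8]) *There is a constant $c_0>0$ with the following property. Let $f:\{0,1\}^M\to[0,1]$ and $\epsilon\in(0,1]$, and let $\Psi$ be a pseudo-density of degree $d$ with $\mathbb E[\Psi f]<-\epsilon$. For $N\ge2M$, the matrix $(f(x_S))_{S,x}$ has psd rank at least*

$$\left(\frac{c_0\,\epsilon N}{dM^2\|\Psi\|_\infty\ln N}\right)^{d/4}\left(\frac{\epsilon}{\|\Psi\|_\infty}\right)^{3/2}\sqrt{\mathbb Ef}. \tag{3}$$

**Proposition 3** *Let $D$ be sufficiently large, let $N=2^B$ for an integer $B\ge M^2$, and let $N^{-1/4}\le\eta\le1/2$. Suppose that a set $R$ contains a point $t^S$ for each $M$-element set $S\subseteq[N]$. Suppose also that, for each $x\in\{0,1\}^N$, some affine function $a_x$ is nonnegative on $R$ and satisfies $a_x(t^S)=g(x_S)-\eta$ for all $S$. Then every semidefinite formulation of $R$ has size at least $N^{7bpD}$.*

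*Proof* We begin with the factorization argument of [9,10]. Let $R=\pi(\mathbb S^s_+\cap\mathcal A)$. After passing to a face of $\mathbb S^s_+$, we may assume that $\mathcal A$ contains a positive definite matrix. Conic duality gives $U_x\succeq0$ and $\mu_x\ge0$ with $a_x(\pi(X))=\langle X,U_x\rangle+\mu_x$ for $X\in\mathcal A$. Evaluating at preimages of the points $t^S$ shows that $(g(x_S)-\eta)_{S,x}$ has psd rank at most $s+1$.

Apply Lemma 2 to $f=(g-\eta)/(pD)$, with $\epsilon=\eta/(2pD)$ and the pseudo-density of Proposition 2. We have $d\le M$, $\epsilon\ge N^{-1/4}/(2M)$, $\mathbb Ef\ge1/(2M)$, and $\|\Psi\|_\infty\le N^{1/M}$. For large $D$, uniformly in $B$, the first base in (3) is at least $N^{2/3}$, and the last two factors have product at least $1/N$. Hence $s+1\ge N^{d/6-1}$, which gives $s\ge N^{d/8}$. Finally, $d/8=bpD^2/256\ge7bpD$. □

Both tableaux use the following notation. A *label* is an element of $Y=[N]^{6b}$, which we also view as a string of $k=6bB$ bits. Given $x\in\{0,1\}^N$, a label $y=(i_1,\dots,i_{6b})$ has the value

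$$x[y]=G(x_{i_1},\dots,x_{i_{6b}})\in W.$$

A *labeled line* is a pair $(e,y)$ with $y\in Y^e$. It is *good for $x$* if $(x[y_v])_{v\in e}$ satisfies $e$, and *bad* otherwise. There are $pDN^{6bp}$ labeled lines.

Cutting the increasing list of elements of $S$ into blocks gives a labeling $y^S\in Y^V$. Exactly $g(x_S)$ of the labeled lines $(e,y^S|_e)$ are bad for $x$.

## 5 A logarithmic lower bound for nonnegative tableaux

For $u\in\mathbb Z_D=\{0,\dots,D-1\}$, let $h(u)=1/(u+1)$. The next example shows where the logarithm comes from.

*Example 2* Consider the $D\times D$ matrix with entries $h(u-j)$ and unit costs. A single column needs weight $i$ to satisfy $i$ rows, so it pays one unit per row. Weight $1/H_D$ on every column satisfies all rows and pays $1/H_D$ per row. □

Take $B=M^2$. Let $\mathbb K$ be a field whose order $\omega$ is a power of two with $p^2D^2k\le\omega<2p^2D^2k$. For $y\in Y$, let $P_y$ be the polynomial over $\mathbb K$ whose $k$ coefficients are the bits of $y$.

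The rows of the tableau are the tuples $(v,u,\xi,\zeta)\in V\times\mathbb Z_D\times\mathbb K\times\mathbb K$. We write $u(l)$ for the second component of row $l$. The *block* of a point $v$ and a label $y$ is

$$X(v,y)=\{(v,u,\xi,P_y(\xi))\mid u\in\mathbb Z_D,\ \xi\in\mathbb K\}.$$

It has $\omega$ rows for each value of $u$. Distinct polynomials $P_y$ agree at fewer than $k$ arguments, so distinct blocks share at most $Dk$ rows.

The columns are the labeled lines, with entries

$$f_{l,(e,y)}=\begin{cases}h(u(l)-\operatorname{dir}(e))&\text{if }l\in X(v,y_v)\text{ for some }v\in e,\\0&\text{otherwise.}\end{cases}$$

We require $r=p^2D\omega$ rows to hold. For $x\in\{0,1\}^N$, the cost vector $c^x$ charges $1$ for each good column and $1+2pD$ for each bad one. Let $t^S$ have weight $1/H_D$ on the columns $(e,y^S|_e)$, $e\in E$, and weight zero elsewhere.

**Proposition 4** *The vector $Ft^S$ has $r$ entries equal to one and all others equal to zero. In particular, $t^S\in Q$. Moreover,*

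$$(c^x)^{\mathsf T}t^S=\frac{pD}{H_D}\big(1+2g(x_S)\big).$$

*Proof* One line of each direction passes through $v$. Each row of $X(v,y^S_v)$ therefore has value $\sum_uh(u)/H_D=1$. These $p^2$ blocks are disjoint and contain $r$ rows in total. All other rows have value zero. The cost formula holds because $g(x_S)$ of the $pD$ columns used are bad. □

Had all lines been satisfied, the cost would be $pD/H_D$. We next show that no point of $Q$, of any form, comes close to this value.

**Proposition 5** *For every $x\in\{0,1\}^N$, it holds that $\operatorname{opt}(c^x)\ge pD/10$.*

*Proof* Let $t\in Q$, and let $J$ be a set of exactly $r$ rows that $t$ satisfies. We construct $J'\subseteq J$ with $|J'|\ge r/2$ and

$$\sum_{l\in J'}f_{li}\le5p\omega\,c^x_i\qquad\text{for every column }i. \tag{4}$$

Adding the rows in $J'$ then gives $r/2\le5p\omega\,(c^x)^{\mathsf T}t$, which is the claim.

First, we partition $J$. As long as some block $X(v,y)$ contains at least $\omega$ unassigned rows of $J$, create an item $a=(v,y)$ and assign all those rows to a part $J_a$. No block is used twice, and the set $A$ of items has size at most $r/\omega=p^2D$. The set $J_0$ of rows left over meets every block in fewer than $\omega$ rows. Give item $(v,y)$ the location $v$ and the value $x[y]$, and let $\Delta$ be the map of Proposition 1.

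Second, we discard half of each part. Order $J_a$ by nonincreasing $h(u(l)-\Delta(a))$. At most $\omega$ rows share a value of $u$, so the $j$th term in this order is at most $\omega/j$. Let $\mu=|J_a|$, and obtain $J'_a$ by deleting the first $\lfloor\mu/2\rfloor$ rows. Then

$$\sum_{l\in J'_a}h(u(l)-\Delta(a))\le\frac{\omega\lceil\mu/2\rceil}{\lfloor\mu/2\rfloor+1}\le\omega. \tag{5}$$

Set $J'=J_0\cup\bigcup_aJ'_a$. This set has at least $r/2$ rows.

Third, we verify (4). Every column has total sum $p\omega H_D\le p\omega D$, which settles the bad columns. Let $(e,y)$ be good, and fix $v\in e$. All entries are at most one, and the rows of $J'\cap X(v,y_v)$ fall into three groups.

1. Rows of $J_0$ contribute at most $\omega$.
2. Rows of parts $J'_a$ with $a\ne(v,y_v)$ contribute at most $|A|Dk\le\omega$.
3. If $a=(v,y_v)$ is an item, the rows of $J'_a$ contribute at most $\omega$ when $\Delta(a)=\operatorname{dir}(e)$, by (5). Otherwise they contribute at most $D\omega$.

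Since $(x[y_v])_{v\in e}$ satisfies $e$, Proposition 1 shows that the last alternative occurs at no more than $2p/D$ points. The total is at most $3p\omega+(2p/D)D\omega=5p\omega$. □

**Theorem 1** *There is a constant $\delta>0$ such that, for every sufficiently large $K$, there is a nonnegative tableau with $m\le2K$ rows and $n=2^{K^{\Theta(1)}}$ columns for which every semidefinite formulation of a $(\delta\ln K)$-relaxation of $Q$ has size at least $(m+n)^{K^\delta}$.*

*Proof* Let $D$ be the largest power of two with $D^{300}\le K$, so that $K\le D^{600}$. For large $D$, we have $b\le D^{22}$, $M\le D^{43}$, $k\le D^{109}$, and $\omega\le D^{132}$. The tableau above therefore has $p^2D\omega^2\le D^{285}\le K$ rows. Append zero rows until $m=K+r\le2K$. This does not affect Propositions 4 and 5. We have $n=pDN^{6bp}$ and $m+n\le N^{7bp}$.

Let $R$ be a $\rho$-relaxation with $\rho\le H_D/20$. By Proposition 5, $(c^x)^{\mathsf T}t\ge2pD/H_D$ on $R$. Thus

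$$a_x(t)=\frac{H_D}{2pD}(c^x)^{\mathsf T}t-1$$

is nonnegative on $R$. By Proposition 4, $t^S\in R$ and $a_x(t^S)=g(x_S)-\frac12$. Proposition 3 shows that every formulation of $R$ has size at least $N^{7bpD}\ge(m+n)^D$. Since $D\ge K^{1/600}$ and $H_D\ge\ln D$, we may take $\delta=1/12000$. □

*Remark 1* The set $Q$ ignores the nonnegativity of the basic variables, as does the relaxation in [14]. Restoring it does not help. Consider the CCLP

$$\min\{c^{\mathsf T}t\mid v+Ft=\mathbb 1,\ v\ge0,\ t\ge0,\ \operatorname{card}(v)\le K\}.$$

By Proposition 4, every $t^S$ is feasible for it, and its optimal value is at least $\operatorname{opt}(c)$. The proof of Theorem 1 therefore applies unchanged to relaxations of this CCLP.

## 6 An exponential lower bound for tableaux with mixed signs

Negative entries can force the columns in a solution to agree on their labels. This gives a much larger gap with a shorter argument.

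**Theorem 2** *For every $C\ge1$, there is $\gamma>0$ such that, for infinitely many $K$, there is a tableau with entries of both signs, $m=O(K)$ rows, and $n=2^{\Theta(K)}$ columns for which no $2^{\gamma K}$-relaxation of $Q$ has a semidefinite formulation of size at most $(m+n)^C$. The implied constants depend on $C$.*

*Proof* Fix a large $D>C$, and let $B\ge M^2$ be a multiple of four. Set $\Gamma=N^{1/4}$ and $K=p^2k=MB$. The variables are $t_{e,y}$ for the labeled lines, together with one more variable $t_*$. For each $v\in V$ and $j\in[k]$, include the pair of rows

$$t_*-K\Gamma\sum_{\substack{(e,y):\ v\in e,\\ \text{bit } j\text{ of }y_v\text{ is not }\beta}}t_{e,y}\ \ge\ 1,\qquad\beta\in\{0,1\}. \tag{6}$$

For each $e\in E$, include $K+1$ copies of the row

$$\sum_{y\in Y^e}t_{e,y}\ge1. \tag{7}$$

Again $m+n\le N^{7bp}$. Let $c^x$ charge $1$ for $t_*$, $\Gamma$ for each bad column, and $0$ for each good one. Let $t^S$ equal one on $t_*$ and on the columns $(e,y^S|_e)$, and zero elsewhere. This point violates one row in each of the $K$ pairs (6) and no other row. Hence $t^S\in Q$, and its cost is $1+\Gamma g(x_S)$.

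We claim that $\operatorname{opt}(c^x)\ge\Gamma/2$. Suppose that $t\in Q$ is cheaper, so that $t_*<\Gamma/2$. All rows (7) hold, since each has $K+1$ copies. In any satisfied row of (6), the sum is less than $1/(2K)$. By (7), the two sums in a pair add up to at least one, so at most one row of each pair holds. As only $K$ rows may fail, exactly one row of each pair holds.

These rows specify all bits of a labeling $y^*\in Y^V$. The columns that disagree with $y^*$ have total weight less than $1/2$. By Corollary 1, some column $(e,y^*|_e)$ is bad, and by (7) its weight exceeds $1/2$. This contradicts the assumed cost of $t$ and proves the claim.

On a $(\Gamma/4)$-relaxation, the function $a_x(t)=((c^x)^{\mathsf T}t-2)/\Gamma$ is therefore nonnegative. It satisfies $a_x(t^S)=g(x_S)-N^{-1/4}$. By Proposition 3, every formulation has size at least $(m+n)^D$. Finally, $\Gamma/4\ge2^{B/8}$, so we may take $\gamma=1/(8M)$. □

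## 7 A relaxation that attains the logarithmic factor

Let $L\subseteq[m]$ have $K+q$ elements, where $q\ge1$. Let $T_i(L)$ be the sum of the $q$ largest entries $f_{li}$ with $l\in L$. Every point of $Q$ satisfies at least $q$ rows of $L$. Adding these rows shows that

$$\sum_{i=1}^nT_i(L)\,t_i\ge q \tag{8}$$

is valid for $Q$. For $q=1$, this is the c-max cut discussed in [14]. Inequalities of this kind appear for quantile constraints in [6].

*Example 1 (continued)* For $L=[m]$, inequality (8) reads $\sum_lt_l\ge m-K$ and closes the whole gap. □

The next proof treats well-covered and poorly covered rows separately, as is done for partial set cover in [13].

**Proposition 6** *Let $F\ge0$ and $c\ge0$, and let $t\ge0$ satisfy all inequalities (8). Then some $\bar t\in Q$ has $c^{\mathsf T}\bar t\le6H_K\,c^{\mathsf T}t$. For rational data, it can be found in polynomial time.*

*Proof* Write $H=H_K$ and $L=\{l\mid f_l^{\mathsf T}t<1/(2H)\}$. Start with $\bar t=2Ht$, which satisfies all rows outside $L$. If $|L|\le K$, we are done. Otherwise, let $|L|=K+q$. By (8), $q\le\sum_{l\in L}f_l^{\mathsf T}t<(K+q)/2$, so $q<K$.

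For each column $i$, let $\gamma_{i1}\ge\gamma_{i2}\ge\cdots$ be its entries in the rows of $L$. Choose $j\le q$ to maximize $j\gamma_{ij}$. Set $\gamma_i=\gamma_{ij}$, and let $S_i$ be the rows of the first $j$ entries. Then $T_i(L)\le H\gamma_i|S_i|$, so (8) gives

$$\sum_it_i\gamma_i|S_i|\ge q/H.$$

Let $Z\subseteq L$ have fewer than $q$ elements. Since $f_{li}\ge\gamma_i$ for $l\in S_i$,

$$\sum_it_i\gamma_i|S_i\cap Z|\le\sum_{l\in Z}f_l^{\mathsf T}t\le\frac q{2H}.$$

Subtracting, we obtain $\sum_it_i\gamma_i|S_i\setminus Z|\ge q/(2H)$. Hence some column has $\gamma_i|S_i\setminus Z|>0$ and

$$\frac{c_i}{\gamma_i}\le\frac{2H\,c^{\mathsf T}t}{q}\,|S_i\setminus Z|. \tag{9}$$

Beginning with $Z=\emptyset$, choose such a column, increase $\bar t_i$ by $1/\gamma_i$, and add $S_i$ to $Z$. Repeat until $|Z|\ge q$. All rows of $Z$ then hold, so $\bar t\in Q$. Since $|S_i|\le q$, the final set has fewer than $2q$ elements. By (9), the increases cost at most $4H\,c^{\mathsf T}t$ in total. □

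There are exponentially many inequalities (8). To compare with Theorem 1, we need to impose them in polynomial size. The connection between monotone circuits and extended formulations [3,8,12] makes this possible. The details are in the Appendix.

**Proposition 7** *There is a linear system of size polynomial in $m$ and $n$ whose projection contains $Q$, lies in $\mathbb R^n_+$, and satisfies all inequalities (8). For rational $F$, it can be constructed in polynomial time.*

Propositions 6 and 7 give the following.

**Theorem 3** *For every nonnegative tableau, $Q$ has a $6H_K$-relaxation with a linear extended formulation of size polynomial in $m$ and $n$. For rational $F\ge0$ and $c\ge0$, a point of $Q$ with cost at most $6H_K\operatorname{opt}(c)$ can be found in polynomial time.* □

Theorem 3 remains true if some columns of $F$ are entirely nonpositive. Setting their variables to zero keeps a point in $Q$ and does not raise its cost, so the relaxation needs only their nonnegativity.

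**Corollary 2** *There is a constant $C_0$ such that, for every fixed $C\ge C_0$, the best factor guaranteed on all nonnegative tableaux by relaxations of size at most $(m+n)^C$ is $\Theta(\log K)$ as $K\to\infty$. This holds for both linear and semidefinite formulations.* □

## 8 Conclusion

The hull of $K+1$ tableau rows has the explicit description found in [14], but all such hulls together can lose a factor close to $K+1$. On nonnegative tableaux, treating the rows jointly reduces the loss to $O(\log K)$. No linear or semidefinite relaxation of polynomial size improves this order. With entries of both signs, a fixed polynomial size cannot prevent a loss exponential in $K$.

Two questions remain open. Our tableaux have exponentially many columns, and we do not know whether a loss of $\Omega(\log K)$ is forced when $n$ is polynomial in $K$. Our lower bounds also concern one relaxation that serves all nonnegative costs, so they do not exclude a better algorithm that adapts its cuts to a given cost vector.

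## A Appendix: Proof of Proposition 7

*Proof* By [2], a sorting network on $m$ wires with depth $O(\log m)$ can be constructed in polynomial time. Let it sort in nonincreasing order. A *node* is a wire at one level of the network. A *gate* between consecutive levels is either a comparator or a wire that passes unchanged. A *path* is a sequence of one or more nodes in which each step goes from an input of a gate to one of its outputs.

For a path $\pi$, let $J(\pi)$ contain its nodes and all nodes of the gates it traverses. Let $\mathcal J$ consist of these sets and the empty set. It has polynomially many members, each of size $O(\log m)$. Call $a\in\{0,1\}^J$ *admissible* if it obeys every gate contained in $J$ and agrees, on the network outputs in $J$, with the sorted vector that has $r$ ones.

Introduce vectors $x^{J,a}=(x_1^{J,a},\dots,x_n^{J,a},x_0^{J,a})\ge0$ for $J\in\mathcal J$ and $a\in\{0,1\}^J$, subject to the following constraints.

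1. The vector for $J=\emptyset$ is $(t,1)$, and $x^{J,a}=0$ unless $a$ is admissible.
2. For $J'\subseteq J$ in $\mathcal J$, $x^{J',a'}=\sum_{a:\,a|_{J'}=a'}x^{J,a}$.
3. If input node $l$ belongs to $J$ and $a_l=1$, then $\sum_{i=1}^nf_{li}x^{J,a}_i\ge x_0^{J,a}$.

Given $t\in Q$, run the network on the indicator vector of $r$ satisfied rows. Set $x^{J,a}=(t,1)$ when $a$ agrees with this run, and zero otherwise. This solves the system, so the projection contains $Q$.

Now take any solution and a set $L$ with $|L|=K+q$. Run the network on the indicator vector of $[m]\setminus L$, which has $r-q$ ones, and call the node values $\bar a$. Under an assignment $a$, a node is *marked* if its value is one in $a$ and zero in $\bar a$.

A gate obeyed by $a$ has at least as many marked inputs as marked outputs. For a comparator, one marked output implies a marked input by monotonicity. Two marked outputs imply that both inputs are one in $a$ and zero in $\bar a$. For each gate and each assignment obeying it, fix an injection from marked outputs to marked inputs.

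Say that an admissible $a\in\{0,1\}^{J(\pi)}$ *traces* $\pi$ if all nodes of $\pi$ are marked and, at each step, the input node is the image of the output node. Let $x(\pi)$ be the sum of $x^{J(\pi),a}$ over these assignments.

The one-step backward extensions of $\pi$ share the same set $J$. If an admissible assignment on this set traces $\pi$, it traces exactly one of them. Likewise, by injectivity, an assignment traces at most one forward extension. Constraints 1 and 2 therefore give, whenever the extensions exist,

$$x(\pi)=\sum_{\pi'\text{ backward}}x(\pi'),\qquad x(\pi)\ge\sum_{\pi'\text{ forward}}x(\pi'). \tag{10}$$

Let $x^l$ be the sum of $x(\pi)$ over all paths from input $l$ to the last level. Exactly $q$ outputs are marked, namely those in positions $r-q+1,\dots,r$. Iterating the equation in (10) gives $\sum_lx^l=q\,(t,1)$. Iterating the inequality gives $0\le x^l\le(t,1)$. Inputs outside $L$ are never marked, so $x^l=0$ for $l\notin L$. Using Constraint 3,

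$$q=\sum_{l\in L}x_0^l\le\sum_{i=1}^n\sum_{l\in L}f_{li}x_i^l\le\sum_{i=1}^nT_i(L)\,t_i.$$

The last step holds because the numbers $x_i^l$, $l\in L$, lie in $[0,t_i]$ and sum to $qt_i$. This proves (8). □
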